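# Limits of Mechanism Design for Extending the Accessibility of Multiple Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

An accessibility range is an interval of length at most $d$ in which agents travel to a fixed facility for free. For one facility on a line, Chan, Lin, Wang and Xie gave a group strategyproof mechanism with optimal social cost. We study how far this extends when each of $m$ facilities has its own range and each of $n$ agents uses the facility that is cheapest to reach.

For two facilities, ratio $n-1$ is attainable for the social cost, and on some layouts no randomized strategyproof mechanism beats $n-2$. For every $m$, we characterize the layouts on which deterministic strategyproof mechanisms attain a finite ratio for every $n$. For $m\ge3$ equally spaced facilities, this fails exactly when the spacing lies strictly between $\frac{m-2}{m-1}d$ and $2d$.

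Randomization restores a finite ratio on some layouts, but not on all. If three facilities have gaps $g_1\le d\le g_2<2d$ and $n\ge7$, no randomized strategyproof mechanism has a finite ratio for the social cost or the maximum cost.

## 1 Introduction

Facility location problems (FLPs) are a standard setting for approximate mechanism design without money [12]. Agents report their locations, and a planner chooses an outcome that approximately minimizes their total or maximum cost. The mechanism must be strategyproof, so that no agent gains by lying.

**Extending the Accessibility of One Facility.** Chan, Lin, Wang and Xie [2] consider a facility that cannot be moved. The planner instead chooses an *accessibility range*, such as a school bus zone, of length at most $d$. An agent pays only for the part of her trip outside the range. In this model truthfulness costs nothing, since a group strategyproof mechanism minimizes the social cost.

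**Our Approach: One Range for Each Facility.** A district usually has several schools, each with its own bus. We therefore give each of $m$ fixed facilities a range, and let each agent use the facility that is cheapest for her.

For example, let $d=1$, and let facilities at $0$ and $2$ have ranges $[-0.5,0.5]$ and $[1,2]$. An agent at $0.8$ pays $0.3$ to reach the nearer facility but only $0.2$ to reach the farther one. Such choices couple the ranges, and the strength of the coupling depends on the *layout*, that is, the facility positions.

**Our Contributions.** Our mechanisms are *anchored*, meaning that each range contains its facility. Unless stated otherwise, our lower bounds allow ranges anywhere. They do not assume anonymity.

- For two facilities, we give a group strategyproof $(n-1)$-approximation for the social cost. When the facilities are $2d$ apart, every randomized strategyproof mechanism has ratio at least $n-2$, and at least $n-1$ if it is anchored.
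- For any $m$, we define *tame* layouts by a condition that can be checked in linear time. On tame layouts we give a deterministic strategyproof mechanism with ratio $O(n)$. On every other layout, no deterministic strategyproof mechanism has a finite ratio once $n\ge m+5$.
- For three facilities, we show that randomization achieves ratio $O(n)$ on an open set of layouts that are not tame. On another open set, no randomized strategyproof mechanism has a finite ratio once $n\ge7$. This impossibility also covers three facilities with spacing exactly $d$.

| Layout | Deterministic | Randomized |
|---|---|---|
| $m=1$ [2] | $1$ | $1$ |
| $m=2$ | UB: $n-1$ | LB: $n-2$ if $g_1=2d$ |
| All gaps at least $2d$ | UB: $2n-1$ | LB: $n-2$ if $g_1=2d$ |
| Tame | UB: $O(n)$ | UB: $O(n)$ |
| Not tame | $\infty$ for $n\ge m+5$ | depends on the layout |
| $m=3$, $g_1,g_2\le2d$, $3d<g_1+g_2<4d$ | $\infty$ for $n\ge8$ | UB: $O(n)$ |
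| $m=3$, $g_1\le d\le g_2<2d$ | $\infty$ for $n\ge7$ | $\infty$ for $n\ge7$ |

*Table 1: Upper bounds (UB) and lower bounds (LB) for the social cost. The $g_j$ are the gaps between consecutive facilities. Constants in $O(n)$ depend on the layout. Entries $\infty$ also hold for the maximum cost.*

**Outline.** Section 2 defines the model, and Section 3 treats two facilities. Section 4 characterizes the layouts for deterministic mechanisms. Section 5 treats randomized mechanisms.

**Related Work.** The closest work is [2], whose model is our case $m=1$. Other models with prelocated facilities add a shortcut [3], a bridge [14] or a new facility [13]. Truthful interval covering [5] places a single interval to overlap the agents' intervals.

The natural comparison is with locating $k$ new facilities on a line. For $k=2$, the best deterministic ratio for the social cost is $n-2$ [6, 12], while randomization achieves $4$ [11]. For $k\ge3$, Fotakis and Tzamos [6] rule out bounded ratios for deterministic anonymous mechanisms. Their randomized Equal Cost mechanism [7], however, has ratio $2$ for the maximum cost and $n$ for the social cost for every $k$. See [1, 10] for recent randomized mechanisms for three facilities.

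Our results show that the randomized guarantees of [7, 11] do not carry over to accessibility ranges. A randomized impossibility also appears in [7], but it uses a cost that grows exponentially with distance. Our costs are piecewise linear and 1-Lipschitz.

Mechanism 1 combines the leftmost-agent rule of [2] with the two-extremes rule of [12]. Mechanisms 2 and 3 use second prices [15] and withhold service in place of payments, as in [4, 9]. Mechanism 3 draws its multiplier from the equal-revenue distribution of auction theory (see, e.g., [8]).

## 2 Preliminaries

We scale the line so that $d=1$. The layout $p_1<\dots<p_m$ is public. Put $p_0=-\infty$, $p_{m+1}=+\infty$ and $g_j=p_{j+1}-p_j$. The *zones* are $Z_j=\{y\in\mathbb R:p_j\le y<p_{j+1}\}$ for $0\le j\le m$. A profile $\mathbf x\in\mathbb R^n$ has extremes $x_{\min}$ and $x_{\max}$. We write $z^+=\max(z,0)$.

An outcome consists of closed intervals $I_1,\dots,I_m$, each of length at most $1$. Let $c_j(y)$ be the length of the part of the segment between $y$ and $p_j$ that lies outside $I_j$. The *cost* at $y$ is
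$$c(y)=\min_j c_j(y).$$
This function is 1-Lipschitz. In an anchored outcome it is the distance from $y$ to $\bigcup_jI_j$.

The objectives are $\mathrm{SC}=\sum_ic(x_i)$ and $\mathrm{MC}=\max_ic(x_i)$. A mechanism maps profiles to outcomes, or to distributions over outcomes. It is *strategyproof* (SP) if no agent can lower her expected cost by misreporting. It is *group strategyproof* if no coalition can lower the costs of all its members.

A mechanism has ratio $\rho\ge1$ if its expected objective is at most $\rho$ times the optimum on every profile. Both the mechanism and $\rho$ may depend on $n$ and the layout. Since $\mathrm{MC}\le\mathrm{SC}\le n\,\mathrm{MC}$, the ratio is finite for one objective exactly when it is finite for the other.

Facility $j$ *$\delta$-serves* $y$ if $c_j(y)<\delta$. A point of $Z_j$ is *left-served* if its cost is attained by a facility $i\le j$, and *right-served* if it is attained by a facility $i>j$.

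**Lemma 1.** *Every outcome has the following properties.*

*(a) $c_j(y)\ge|y-p_j|-1$ and $c_j(y)+c_j(z)\ge|y-z|-1$. Thus a facility cannot $\delta$-serve a point at distance at least $1+\delta$ from it, nor two points at least $1+2\delta$ apart.*

*(b) If $j$ $\delta$-serves $y$ and $z$, where $y+\delta\le p_j\le z-\delta$, then $I_j\supseteq[y+\delta,z-\delta]$. All points of this interval have cost $0$.*

*(c) If $y\in Z_{j-1}$ is right-served and $z\in Z_j$ is left-served, then $c(y)+c(z)\ge z-y-1$.*

*Proof.* Part (a) holds because $I_j$ has length at most $1$, and the segments from $y$ and $z$ to $p_j$ cover the segment between $y$ and $z$.

In (b), $I_j$ meets both $[y,p_j]$ and $[p_j,z]$. It therefore contains $p_j$, and $c_j$ is the distance to $I_j$.

For (c), apply (a) if facility $j$ attains both costs. If some $i<j$ attains $c(z)$, then $c(z)\ge z-p_i-1\ge z-y-1$. The remaining case is symmetric. ∎

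The next lemma is the partial group strategyproofness of Lu et al. [11].

**Lemma 2.** *Under an SP mechanism, agents at a common location cannot lower their expected cost by jointly misreporting.*

*Proof.* Change their reports one at a time. Each agent is truthful until her own step, so no step lowers the expected cost at the common location. ∎

## 3 Two Facilities

**Mechanism 1.** Let $a=\operatorname{median}(p_1-1,x_{\min},p_1)$ and $b=\operatorname{median}(p_2,x_{\max},p_2+1)$. Return $I_1=[a,a+1]$ and $I_2=[b-1,b]$.

**Theorem 1.** *For $m=2$ and $n\ge2$, Mechanism 1 is group strategyproof. It has ratio $n-1$ for the social cost and $2$ for the maximum cost.*

*Proof.* Agents in $Z_0\cup Z_2$ have the least cost that any outcome can give them. An agent at $x\in Z_1$ pays $\min(x-a-1,\,b-1-x)^+$. A coalition of such agents can only decrease $a$ and increase $b$, which helps none of them.

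Let $c^*$ be the costs in an optimal outcome for the objective considered. Put $e_1=c^*(x_{\min})-c(x_{\min})\ge0$ if $Z_0$ contains an agent, and $e_1=0$ otherwise. Define $e_2$ in the same way from $x_{\max}$ and $Z_2$. If $x\in Z_1$ is left-served in the optimum, then
$$x-a-1\le c^*(x)+e_1.\tag{1}$$
When $Z_0$ contains no agent, $a=p_1$ and this is Lemma 1(a). Otherwise $a=x_{\min}+c(x_{\min})$, and it is Lemma 1(c). Symmetrically, a right-served agent in $Z_1$ pays at most $c^*(x)+e_2$.

This gives ratio $2$ for the maximum cost. For the social cost, each $e_i$ is saved by one agent and charged to at most $n-1$ others. Hence
$$\mathrm{SC}\le\mathrm{OPT}+(n-2)(e_1+e_2)\le(n-1)\,\mathrm{OPT}.\qquad∎$$

Randomization cannot remove the linear loss.

**Theorem 2.** *Let $m\ge2$, $g_1=2$ and $n\ge3$. Every randomized SP mechanism has ratio at least $n-2$ for the social cost, and at least $n-1$ if it is anchored.*

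*Proof.* Let $p_1=0$, let the ratio be $\rho<\infty$, and let $\varepsilon>0$ be small. Place agent 1 at $-2\varepsilon$, agent 2 at $1/2$, and all others at $1-\varepsilon$. The range $I_1=[-\varepsilon,1-\varepsilon]$ shows that the optimum is at most $\varepsilon$.

Suppose agent 1 reports $-1/2$. The ranges $[-1/2,1/2]$ and $[1,2]$ then have social cost at most $n\varepsilon$. By Markov's inequality, the mechanism has $\mathrm{SC}<1/4$ with probability at least $1-4\rho n\varepsilon$. In that event the first facility $\frac14$-serves both $\pm1/2$, so $c(-2\varepsilon)=0$ by Lemma 1(b). In every outcome $c(-2\varepsilon)\le2\varepsilon$. By SP, the truthful expected cost of agent 1 is at most $8\rho n\varepsilon^2$.

Every outcome has $c(-2\varepsilon)+c(1-\varepsilon)\ge\varepsilon$ by Lemma 1(a), whichever facilities are used. Thus
$$\rho\varepsilon\ge(n-2)(\varepsilon-8\rho n\varepsilon^2),$$
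and letting $\varepsilon\to0$ gives $\rho\ge n-2$.

In an anchored outcome, $\frac14$-serving $-1/2$ already gives $c(-2\varepsilon)=0$. We may then place agent 2 at $1-\varepsilon$ too, which gives $\rho\ge n-1$. ∎

## 4 Deterministic Mechanisms

Let $\langle z\rangle=\min(1,z^+)$, and define
$$L_1=1,\quad L_{j+1}=\langle g_j-1+L_j\rangle,\qquad R_m=1,\quad R_j=\langle g_j-1+R_{j+1}\rangle.$$
Informally, $L_j$ is the reach that facility $j$ needs on its left when all earlier ranges are pushed as far left as is useful. The number $R_j$ is its mirror image.

- Facility $j$ is *contested* if $L_j+R_j>1$. In that case $L_j,R_j>0$.
- Facilities $j$ and $j+1$ are *rivals* if both are contested and $g_j<2$.
- The layout is **tame** if every pair of rivals $j,j+1$ has $g_{j-1}>2$ and $g_{j+1}>2$.

In a tame layout each facility has at most one rival.

### 4.1 Tame Layouts

Each facility starts from a *default offer* $[\bar a_j,\bar b_j]$, which may be longer than $1$:
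$$[\bar a_j,\bar b_j]=\begin{cases}[p_j-L_j,\ p_j+1-L_j]&\text{if $j$ is uncontested,}\\ [p_j-L_j,\ p_j+R_j]&\text{if $j$ is contested and has no rival,}\\ [p_j-1,\ p_j+1]&\text{if $j$ has a rival.}\end{cases}$$

**Lemma 3.** *(a) If $\bar b_j<p_j+1$, then facility $j+1$ exists and is uncontested, and $\bar a_{j+1}\le\bar b_j$. If $\bar a_j>p_j-1$, then facility $j-1$ exists and is uncontested, and $\bar b_{j-1}\ge\bar a_j$.*

*(b) If $j$ is contested and has no rival, then $\bar a_j\ge p_{j-1}+1$ and $\bar b_j\le p_{j+1}-1$.*

*Proof.* Let $j$ be uncontested with $L_j>0$. Then $R_j<1$, so $j<m$ and $R_j\ge g_j-1+R_{j+1}$. Hence $g_j-1+L_j\le1-R_{j+1}$, and
$$L_{j+1}=(g_j-1+L_j)^+\le1-R_{j+1}.$$
So $j+1$ is uncontested and $\bar a_{j+1}\le\bar b_j$. This proves the first statement of (a) for uncontested $j$.

It also shows that if $j$ is uncontested and $j+1$ is contested, then $L_j=0$ and $L_{j+1}=\min(1,g_j-1)$. In this case $R_j=1$, since $g_j-1+R_{j+1}\ge L_{j+1}+R_{j+1}>1$. By reflection, if $j$ is contested and $j+1$ is not, then $R_j=\min(1,g_j-1)$ and $L_{j+1}=1$.

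Now let $j$ be uncontested with $L_j<1$. Then $j>1$, and $j-1$ is uncontested by the last observation. Moreover $L_j\ge g_{j-1}-1+L_{j-1}$, which says $\bar a_j\le\bar b_{j-1}$.

Next let $j$ be contested with no rival. Either $g_j\ge2$ or $j+1$ is uncontested, and in both cases $\bar b_j=\min(p_j+1,p_{j+1}-1)$. If this is below $p_j+1$, then $j+1$ is uncontested and $\bar a_{j+1}=p_{j+1}-1=\bar b_j$. Likewise $\bar a_j=\max(p_j-1,p_{j-1}+1)$. If this exceeds $p_j-1$, then $j-1$ is uncontested and $\bar b_{j-1}=p_{j-1}+1=\bar a_j$.

For a facility with a rival there is nothing to prove. ∎

The mechanism lets the agents on each side of a facility bid to shorten its offer to the other side. A bid measures how far the offer to the bidder could shrink before she would prefer the neighboring facility.

**Mechanism 2.** Set $b_0=-\infty$ and $a_{m+1}=+\infty$. The *bid* of a report $x$ at facility $j$ is
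$$\beta_j(x)=\begin{cases}2x-b_{j-1}-\bar a_j&\text{if }x\in Z_{j-1},\\ a_{j+1}+\bar b_j-2x&\text{if }x\in Z_j.\end{cases}$$
Its *weight* $w_j(x)$ is

- $\beta_j(x)^+$ if $j$ is contested and has no rival;
- $\infty$ if $j$ has a rival, $x$ is not in the zone between them, and $\beta_j(x)\ge0$;
- $0$ otherwise.

Compute $b_1,\dots,b_m$ and $a_m,\dots,a_1$, in these orders, by
$$b_j=\min\Big(\bar b_j,\ \min_{x\in Z_{j-1}}\max\{p_j,\ x+1,\ \bar b_j-w_j(x)\}\Big),$$
$$a_j=\max\Big(\bar a_j,\ \max_{x\in Z_j}\min\{p_j,\ x-1,\ \bar a_j+w_j(x)\}\Big),$$
where $x$ ranges over reports.

Assign a report $x\in Z_j$ to facility $j$ if $x-b_j\le a_{j+1}-x$, and to $j+1$ otherwise. Return as $I_j$ the intersection of $[a_j,b_j]$ with the smallest interval containing $p_j$ and the reports assigned to $j$.

**Lemma 4.** *On a tame layout, Mechanism 2 returns anchored ranges of length at most $1$.*

*Proof.* We have $p_j-1\le a_j\le p_j\le b_j\le p_j+1$, so the ranges are anchored.

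Suppose $I_j$ is longer than $1$. Then $j$ is contested, and there are reports $x\in Z_{j-1}$ and $x'\in Z_j$ assigned to $j$ with
$$b_j>\max(p_j,x+1),\qquad a_j<\min(p_j,x'-1).$$
The definitions of $b_j$ and $a_j$ give $\bar b_j-b_j\ge w_j(x)$ and $a_j-\bar a_j\ge w_j(x')$. In particular, both weights are finite. The assignment rule now gives
$$\beta_j(x)>a_j-\bar a_j\ge w_j(x')\ge0,\qquad \beta_j(x')\ge\bar b_j-b_j\ge w_j(x)\ge0.$$
If $j$ has a rival, one of these nonnegative bids has infinite weight. If it has none, then $\beta_j(x)>\beta_j(x')\ge\beta_j(x)$. Both cases are contradictions. ∎

**Lemma 5.** *On a tame layout, Mechanism 2 is SP.*

*Proof.* For $y\in Z_j$, put $\varphi(y)=\min(y-b_j,\,a_{j+1}-y)^+$. The ranges of facilities $i\le j$ lie in $(-\infty,b_j]$, and the others lie in $[a_{j+1},\infty)$. So $c(y)\ge\varphi(y)$. The assignment rule gives equality when $y$ is a report.

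By induction, $b_j$ depends only on the reports in zones left of $Z_j$, and adding a report cannot increase it. Similarly, $a_{j+1}$ depends only on the reports in zones right of $Z_j$, and adding a report cannot decrease it.

A misreport by an agent in $Z_j$ removes no report from these zones. It therefore cannot decrease $\varphi$ at her true location. ∎

**Theorem 3.** *On a tame layout, Mechanism 2 is SP and has ratio $1+K(n-1)$ for the social cost, where $K$ depends only on the layout. If there are no rivals, in particular if all gaps are at least $2$, the ratio is $2n-1$.*

*Proof.* Let $\kappa$ be the largest of $1$ and the numbers $2/(g-2)$, where $g$ ranges over the finite gaps immediately outside pairs of rivals. Put $K_j=2\kappa^j$ and $K=K_m$.

Fix an optimal outcome with costs $c^*$. The terms left-served and right-served refer to this outcome. Let $S_j$ be the total of $c^*$ over the agents in zones left of $Z_j$.

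We prove the following by induction on $j$. *If an agent at $x\in Z_j$ is left-served and $x-\bar b_j\le c^*(x)$, then*
$$x-b_j\le c^*(x)+K_jS_j.\tag{2}$$
This is immediate if $b_j=\bar b_j$. Otherwise $j$ is contested, and some agent at $x'\in Z_{j-1}$ with $w_j(x')>0$ satisfies
$$b_j=\max\{p_j,\ x'+1,\ \bar b_j-w_j(x')\}.$$
If $x'$ is right-served, Lemma 1(c) gives $x-b_j\le c^*(x)+c^*(x')$, which implies (2).

So let $x'$ be left-served. Then $j\ge2$, and $\bar b_{j-1}=p_{j-1}+1$ by Lemma 3(a). Thus $x'-\bar b_{j-1}\le c^*(x')$, and by induction
$$x'-b_{j-1}\le c^*(x')+K_{j-1}S_{j-1}.$$
It suffices to show that $\bar b_j-b_j\le K_jS_j$.

**Case 1.** Facility $j$ has no rival. Lemma 3(b) gives $x'-\bar a_j\le c^*(x')$, so
$$\bar b_j-b_j\le\beta_j(x')=(x'-b_{j-1})+(x'-\bar a_j)\le2c^*(x')+K_{j-1}S_{j-1}\le K_jS_j.$$

**Case 2.** Facility $j$ has a rival. Since $w_j(x')>0$, the rival is $j+1$ and $\beta_j(x')\ge0$. Hence $x'-b_{j-1}\ge(g_{j-1}-2)/2\ge1/\kappa$, and
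$$\bar b_j-b_j\le1\le\kappa(x'-b_{j-1})\le K_jS_j.$$

This proves (2). If a left-served agent instead has $x-\bar b_j>c^*(x)$, then $\bar b_j<p_j+1$. Lemma 3(a) gives $a_{j+1}=\bar a_{j+1}\le\bar b_j<x$, so she pays nothing.

Lemma 3 and the formulas for the offers are symmetric, so the same argument applies to right-served agents. Every agent therefore pays at most $c^*(x)+K(\mathrm{OPT}-c^*(x))$. Summing gives the ratio. Without rivals, $K=2$. ∎

By Theorem 2, the ratio $2n-1$ is asymptotically within a factor of two of the best possible when $g_1=2$.

### 4.2 All Other Layouts

We first show how a few agents can keep the facilities on one side occupied.

**Lemma 6.** *Let $j<m$ and $p_j\le y<p_j+R_j$. There are a point $r$ with $y<r\le\max(p_j+1,p_{j+1}-1)$ and a set $Q$ of at most $m-j$ points with the following properties.*

*(a) $Q$ is covered by anchored ranges of facilities $j+1,\dots,m$, with $I_{j+1}=[r,r+1]$.*

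*(b) For all sufficiently small $\delta>0$, in any outcome where every point of $Q$ has cost below $\delta$, no facility $i>j$ $\delta$-serves a point $z\le r-2\delta$.*

*Proof.* We use downward induction on $j$. If $y<p_{j+1}-1$, take $r=p_{j+1}-1$ and $Q=\emptyset$.

Otherwise choose $r\in(y,p_j+R_j)$ and put $q=r+1$. Since $0<R_j\le g_j-1+R_{j+1}$, we have $p_{j+1}<q<p_{j+1}+R_{j+1}$. Let $Q$ consist of $q$ and, if $j+1<m$, the set given by induction for $j+1$ and $q$. Property (a) follows.

For small $\delta$, induction shows that no facility beyond $j+1$ $\delta$-serves a point at or left of $q$. No facility $i\le j$ $\delta$-serves $q$, because $q>p_j+1$. Hence $j+1$ $\delta$-serves $q$. By Lemma 1(a), it does not $\delta$-serve any $z\le q-1-2\delta$. ∎

**Theorem 4.** *If the layout is not tame and $n\ge m+5$, no deterministic SP mechanism has a finite ratio for either objective.*

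*Proof.* Suppose an SP mechanism has ratio $\rho$ for the maximum cost. After reflecting if necessary, there are rivals $k-1,k$ with $g_k\le2$.

**Choosing the points.** We have $L_k+R_{k-1}>g_{k-1}$. Indeed, if $L_k<1$, then $L_k=g_{k-1}-1+L_{k-1}$, and the inequality holds because $k-1$ is contested. The case $R_{k-1}<1$ is symmetric. Otherwise the left side equals $2$.

Choose $B\in(p_k-L_k,\ p_{k-1}+R_{k-1})$. The recursions for $L_k$ and $R_{k-1}$ give
$$p_{k-1}-L_{k-1}<B-1<p_{k-1}<B<p_k<B+1<p_k+R_k.$$
Fix $\eta>0$ such that each of these inequalities has slack greater than $3\eta$. Put
$$A'=B-1-2\eta,\qquad P=B-2\eta,\qquad B'=B-\eta,\qquad P'=B+1-\eta.$$
Apply Lemma 6 to $k$ and $B+1$, obtaining $Q$ and $r\in(B+1,p_k+1]$. If $k>2$, apply its mirror image to $k-1$ and $A'$, obtaining $Q'$. Otherwise let $Q'=\emptyset$.

Fix a sufficiently small $\delta_0>0$ with $2\delta_0\le\min(\eta,r-B-1)$. Then for every $\delta\le\delta_0$:

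> (∗) If all points of $Q\cup Q'$ have cost below $\delta$, only $k-1$ and $k$ can $\delta$-serve points of $[A',r-2\delta]$.

Put $s=\delta_0/(2\rho)$, $\varepsilon=s/(4\rho)$, $A=B-1-\varepsilon$ and $C=r-s$.

**The truthful profile.** Place two agents at $A$, two at $B$, and one at each point of $\{P,P',C\}\cup Q\cup Q'$. This uses at most $m+5$ agents. Place the rest at $p_k$.

The ranges $[B-1,B]$ and $[p_k,p_k+1]$, together with those of Lemma 6(a), have maximum cost at most $\varepsilon$. So the mechanism has $\mathrm{MC}<s/2$, and (∗) applies with $\delta=s/2$.

The point $C$ is at distance at least $1+s$ from each of $p_{k-1}$, $A$ and $B$. Thus $k$ $\delta$-serves $C$, and only $k-1$ can $\delta$-serve $A$ and $B$. Lemma 1(a) gives $c(A)+c(B)\ge\varepsilon$. Hence the two agents at one of $A,B$ have positive cost.

**The manipulation.** Let these two agents report $A'$ and $B'$. The ranges $[A',P]$ and $[B',P']$, together with those of Lemma 6(a), cover every report except possibly $C$, whose cost is at most $s$. So the mechanism now has $\mathrm{MC}<\delta_0$, and (∗) applies with $\delta=\delta_0$.

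The point $A'$ is too far from $p_k$, so $k-1$ $\delta$-serves it. Both $B'$ and $P'$ are at least $1+\eta$ from $A'$, so $k$ $\delta$-serves them. Since $P'-P=1+\eta$, facility $k-1$ $\delta$-serves $P$.

Lemma 1(b), applied to both facilities, gives $c(A)=c(B)=0$. This contradicts Lemma 2. ∎

**Corollary 1.** *A layout admits deterministic SP mechanisms with finite ratio for every $n$ if and only if it is tame. For $m\ge3$ facilities with equal gaps $\gamma$, this fails exactly when $\frac{m-2}{m-1}<\gamma<2$.*

*Proof.* The first statement combines Theorems 3 and 4. If $\gamma\ge1$, all facilities are contested. If $\gamma<1$, then $L_j=(1-(j-1)(1-\gamma))^+$ and $R_j=(1-(m-j)(1-\gamma))^+$. So all facilities are contested if $(m-1)(1-\gamma)<1$, and none is otherwise. The definition of tameness gives the second statement. ∎

## 5 Randomized Mechanisms

### 5.1 Layouts Where Randomization Helps

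Let $m=3$, $g_1,g_2\le2$ and $g_1+g_2>3$. Such a layout is tame only when $g_1=g_2=2$. Put $\sigma=(g_1+g_2-3)/3$, so both gaps are at least $1+3\sigma$.

**Mechanism 3.** Choose the outer ranges $I_1=[\ell-1,\ell]$ and $I_3=[r,r+1]$ by applying Mechanism 1 to $p_1$ and $p_3$. Put
$$\lambda=2e^{(p_1+1-\ell)/\sigma},\qquad\mu=2e^{(r-p_3+1)/\sigma}.$$
Draw $U$ uniformly from $(0,1]$. With $x,x'$ ranging over reports, set
$$a=\max\Big(\ell,\ p_2-1,\ \max_{x'\in Z_2}\min\{p_2,\ x'-1,\ \ell+\lambda(r-x')/U\}\Big),$$
$$b=\min\Big(r,\ p_2+1,\ \min_{x\in Z_1}\max\{p_2,\ x+1,\ r-\mu(x-\ell)/U\}\Big).$$
Assign $x\in Z_1$ to facility 2 if $a-x<x-\ell$, and $x'\in Z_2$ if $x'-b<r-x'$. Return as $I_2$ the intersection of $[a,b]$ with the smallest interval containing $p_2$ and these reports.

**Theorem 5.** *If $m=3$, $g_1,g_2\le2$ and $g_1+g_2>3$, Mechanism 3 is SP and has ratio $(2+4e^{1/\sigma})n$ for both objectives.*

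*Proof.* **Feasibility.** If $I_2$ were longer than $1$, there would be assigned reports $x\in Z_1$ and $x'\in Z_2$ with $a<\min(p_2,x'-1)$ and $b>\max(p_2,x+1)$. Assignment implies $x>\ell$ and $x'<r$. Since $\lambda/U,\mu/U\ge2$, we would obtain the contradiction
$$2(x-\ell)>a-\ell\ge2(r-x')>r-b\ge2(x-\ell).$$

**Strategyproofness.** Agents in $Z_0\cup Z_3$ have their least possible cost. By symmetry, it suffices to consider $x\in Z_1$. The cost at $x$ is at least $\min(x-\ell,a-x)^+$, with equality if $x$ is reported. The expectation of this quantity is $0$ for $x\le\ell$. Otherwise it is
$$h=\int_x^{2x-\ell}F(y)\,dy,\qquad F(y)=\Pr[a>y].$$
Let $V(y)$ be the largest of $0$ and the numbers $r-x'$ over reports $x'\in Z_2$ with $x'>y+1$. For $y>\ell$,
$$F(y)=\begin{cases}1&\text{if }y<p_2-1,\\ \min\big(1,\ \lambda V(y)/(y-\ell)\big)&\text{if }p_2-1\le y<p_2,\\ 0&\text{if }y\ge p_2.\end{cases}$$
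A misreport by this agent can only decrease $\ell$ and increase $V$. Increasing $V$ cannot decrease $h$. It remains to show that decreasing $\ell$, with $V$ fixed, cannot decrease $h$ either.

For $\ell<x$, the function $h$ is locally Lipschitz in $\ell$. With $Y=\{y\in[x,2x-\ell]:F(y)<1\}$, we have almost everywhere
$$-\frac{\partial h}{\partial\ell}=F(2x-\ell)+\int_YF(y)\Big(\frac1\sigma-\frac1{y-\ell}\Big)dy.$$
This is nonnegative if $Y$ is empty or $x-\ell\ge\sigma$.

Otherwise $2x-\ell<p_1+1+2\sigma<p_2$, and every $y\in Y$ has $V(y)<(y-\ell)/\lambda<\sigma$. A positive value $V(y)$ is then attained by a report
$$x'>r-\sigma\ge p_1+2+2\sigma>(2x-\ell)+1.$$
Hence $V$ equals $v=V(2x-\ell)$ throughout $Y$. Since $F$ is nonincreasing, $2x-\ell\in Y$. Therefore
$$\int_Y\frac{F(y)}{y-\ell}\,dy\le\int_x^{2x-\ell}\frac{\lambda v}{(y-\ell)^2}\,dy=\frac{\lambda v}{2(x-\ell)}=F(2x-\ell).$$
So $-\partial h/\partial\ell\ge0$ in this case too.

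**Approximation.** Fix an outcome with optimal maximum cost $\Delta$. Consider an agent at $x\in Z_1$ with $x>\ell$. If she is left-served in this outcome, the argument for (1) gives $h\le x-\ell\le2\Delta$.

If she is right-served, then $x\ge p_2-1-\Delta$. By Lemma 1(c), every agent at $x'\in Z_2$ with $x'>x+1+2\Delta$ is right-served. The mirror image of (1) then gives $r-x'\le2\Delta$. Thus $F(y)\le2\lambda\Delta/(x-\ell)$ for $y\ge x+2\Delta$, and $h\le(2+2\lambda)\Delta$.

Since $\lambda,\mu\le2e^{1/\sigma}$, every agent has expected cost at most $(2+4e^{1/\sigma})\Delta$. Summing proves both ratios. ∎

### 5.2 Inapproximability Results

A randomized mechanism can deter exaggeration by occasionally withholding a range. We now show that this fails on some layouts. Agents very close to a facility are barely hurt by such a penalty, and SP transfers their immunity to an agent who may be far from every facility.

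**Theorem 6.** *Suppose three consecutive facilities have gaps $g$ and $G$ with $g\le1\le G<2$, and any other facility is at distance at least $3$ from all three. If $n\ge7$, no randomized SP mechanism has a finite ratio for either objective.*

*Proof.* Call the three facilities 1, 2 and 3, and place them at $-g$, $0$ and $G$. All points used below lie in $[-g-1,G+1]$. There the three facilities give cost at most $1$, and any other gives cost at least $1$. We may thus ignore the others.

Suppose an SP mechanism has ratio $\rho$ for the maximum cost. We repeatedly use $\Pr[\mathrm{MC}\ge\delta]\le\rho\,\mathrm{OPT}/\delta$. For small $\varepsilon>0$, put
$$s=8\rho\varepsilon,\qquad t=8\rho s,\qquad D=\varepsilon^{2/3},$$
so that $t\le D\le\min(g/16,\,2-G)$. Let
$$W=-1-2D,\qquad B=-2D,\qquad C=1-D.$$
For $0\le u\le D$ and $w\in\{W,2\}$, consider the profile
$$\mathbf x(u,w)=\big(W-u,\ w,\ B,\ B,\ \tfrac12,\ C,\ C+1+s,\ 0,\dots,0\big).$$
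Write $\mathbb E_{u,w}$ for expectation over the mechanism's outcome on this profile. We compare with two anchored outcomes:
$$J=\big([W,B],\ [0,1],\ [1,2]\big),$$
$$J'=\big([-1-\tfrac g2,-\tfrac g2],\ [-\tfrac g4,1-\tfrac g4],\ [C,C+1]\big).$$
Outcome $J$ shows that $\mathrm{OPT}(\mathbf x(u,w))\le u$. Outcome $J'$ shows that $\mathrm{OPT}(\mathbf x(u,W))\le s$.

**Step 1: The agents at $B$ pay almost nothing.** Let them report $-1-g/2$ and $-g/4$. Outcome $J'$ has maximum cost at most $D$ on the resulting profile.

Put $\delta=g/8$, and suppose $\mathrm{MC}<\delta$. Only facility 1 can $\delta$-serve $-1-g/2$, and only facility 3 can $\delta$-serve $C+1+s$. The points $-g/4$ and $1/2$ are at least $1+2\delta$ from both of these, so facility 2 $\delta$-serves them. Lemma 1(b) gives $c(B)=0$.

This event fails with probability at most $8\rho D/g$, and $c(B)\le2D$ always. By Lemma 2, for all $u$ and $w$,
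$$\mathbb E_{u,w}\,c(B)\le\theta:=16\rho D^2/g.\tag{3}$$

**Step 2: A deficit at facility 1.** Suppose $\mathbf x(u,w)$ has an agent at $C+1+\tau$, where $0<\tau\le D$. We claim that every outcome with $\mathrm{MC}<\tau/2$ satisfies
$$c(W-u)+c(B)\ge u+c(W).\tag{4}$$
Put $\delta=\tau/2$. Only facility 3 can $\delta$-serve $C+1+\tau$, so it does not $\delta$-serve $C$. Facility 1 is too far from $C$. Hence facility 2 $\delta$-serves $C$, and therefore neither $B$ nor $W-u$. Facility 3 is too far from these two points, so facility 1 attains both their costs.

By Lemma 1(b), $I_1=[a,b]$ contains its facility. Thus $c(W-u)\ge u+a-W$ and $c(W)\le(a-W)^+$. Since $b\le a+1$, we also have $c(B)\ge(W-a)^+$. These three inequalities give (4).

**Step 3: The location $W$ pays almost nothing.** In $\mathbf x(t,2)$, agent 1 could report $W$. The optimum would then be $0$, so $c(W)=0$ almost surely, and her cost would be at most $t$. By SP,
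$$\mathbb E_{t,2}\,c(W-t)\le t.$$
This profile has an agent at $2=C+1+D$, so (4) holds with probability at least $1-2\rho t/D$. In every outcome $c(W)\le c(W-t)+t$, so (4) never fails by more than $2t$. Taking expectations and using (3) gives
$$\mathbb E_{t,2}\,c(W)\le\theta+4\rho t^2/D.$$
In $\mathbf x(t,W)$, agent 2 is at $W$ and could report $2$. Hence
$$\mathbb E_{t,W}\,c(W)\le\theta+4\rho t^2/D.\tag{5}$$

**Step 4: The location $W-\varepsilon$ pays little more.** On $\mathbf x(t,W)$, we have $\mathrm{MC}<t/2$ with probability at least $1-2\rho s/t=3/4$. In this event $c_1(W-t)<t/2$, since the other facilities give cost at least $2D$ at and left of $W$.

It follows that $I_1\supseteq[W-\varepsilon,W]$. Indeed, if $I_1$ missed a point $z$ of this interval, it would miss all of $[W-t,z]$ or all of $[z,-g]$. Both have length at least $t/2$.

Also $c_1(W)<t/2$, so facility 1 attains $c(W)$. Thus in this event $c(W-\varepsilon)\le c_1(W-\varepsilon)=c(W)$. In every outcome $c(W-\varepsilon)\le c(W)+\varepsilon$. With (5), this gives
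$$\mathbb E_{t,W}\,c(W-\varepsilon)\le\varepsilon/4+\theta+4\rho t^2/D.\tag{6}$$

**Step 5: The contradiction.** In $\mathbf x(\varepsilon,W)$, agent 1 could report $W-t$. Her truthful expected cost is therefore at most the right side of (6).

On the other hand, (4) with $\tau=s$ holds on this profile with probability at least $1-2\rho\varepsilon/s=3/4$. Using (3) once more,
$$\frac{3\varepsilon}4\le\mathbb E_{\varepsilon,W}\big[c(W-\varepsilon)+c(B)\big]\le\frac\varepsilon4+\frac{32\rho D^2}{g}+\frac{4\rho t^2}{D}.$$
For fixed $\rho$ and $g$, the last two terms are $O(\varepsilon^{4/3})$. The inequality fails for sufficiently small $\varepsilon$. ∎

## 6 Conclusion

For accessibility ranges on a line, the best strategyproof ratio for the social cost on the worst layout is $1$ for one facility and $\Theta(n)$ for two. For three or more facilities and at least seven agents, it is infinite. Randomization changes none of these worst-case answers.

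For deterministic mechanisms, tameness decides exactly which layouts admit a finite ratio for every $n$. Theorems 5 and 6 show that the randomized boundary is different, and we have not determined it. Three equally spaced facilities with gaps in $(d/2,d)\cup(d,3d/2]$ are the first open case.
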